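# The Exact Trade-off Between Queries and Excess Risk in Active Model Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner receives $T$ unlabeled points, may query $n\approx\alpha T$ of their labels, and must compete with the best convex aggregate of $M\gg\sqrt n$ binary classifiers. We prove a minimax lower bound of $(1-o(1))\sqrt{2V\log(M/\sqrt n)/n}$ on its excess risk, and give a stream based algorithm that attains it, leading constant included. The constant $V$ is an explicit function of $\alpha$, the loss, and the joint law of the label and the best aggregate. For the squared loss the worst-case curve has phase transitions at $\alpha=1/2$ and $\alpha=2/3$, and two thirds of the labels are necessary and sufficient to match a passive learner on the same stream. When the best aggregate is calibrated, the optimal query probability has the shape $4p(1-p)$ used by Ganti (2015).

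## 1 Introduction

Labeling is often the expensive part of training an ensemble of classifiers. An active learner tries to lower this cost by choosing which points get labeled. We determine how much can be gained in this way when the ensemble is a convex aggregate.

An *instance* $P$ consists of a distribution of $(X,Y)$ on $\mathcal X\times\{-1,+1\}$ and known models $b_1,\dots,b_M:\mathcal X\to\{-1,+1\}$. For $\theta$ in the simplex $\Delta_M$ and a margin based loss $L$, put
$$f_\theta=\sum_j\theta_jb_j,\qquad R(\theta)=\mathbb E L(Yf_\theta(X)),\qquad R^*=\min_\theta R(\theta).$$
There are $T$ i.i.d. examples with hidden labels. The learner queries at most $n$ of them on every run and returns $\hat\theta\in\Delta_M$. Its excess risk is $\mathbb ER(\hat\theta)-R^*$. A *stream based* learner decides about each point on arrival. A *pool based* learner sees all the points first and then queries adaptively.

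Juditsky et al. (2005) showed that mirror descent with all $T$ labels has excess risk $O(\sqrt{\log M/T})$. Ganti (2015) proposed an active version, SMD-AMA. It queries with probability $4p^+(1-p^+)(1-t^{-\mu})+t^{-\mu}$ in round $t$, where $p^+$ is the current estimate of the probability of a positive label. He proved an excess risk bound of $O(\sqrt{\log M/T^{1-\mu}})$, and asked for a systematic study of the trade-off between accuracy and queries. **We find the optimal trade-off between excess risk and queries up to a factor $1+o(1)$.**

**Contributions.** Let $\Lambda=\log(M/\sqrt n)$. Our main result is a lower bound for all pool based learners and all smooth, strongly convex losses. It holds locally, around every joint law of the label and the best aggregate. A single stream based algorithm matches it around all these laws at once. For the squared loss and $n/T\to\alpha$, the minimax excess risk over all instances is $1+o(1)$ times
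$$
\begin{cases}
\sqrt{8\Lambda/n}, & 0\le\alpha\le 1/2,\\
\sqrt{2\Lambda/(\alpha(1-\alpha)n)}, & 1/2\le\alpha\le 2/3,\\
\sqrt{27\Lambda/(2T)}, & 2/3\le\alpha\le1 .
\end{cases}\tag{1}
$$
More unlabeled points do not help in the first phase, and more labels do not help in the third.

Section 2 defines the constant, Section 3 gives the algorithm, and Section 4 proves the two bounds, with two lemmas deferred to the appendix. Section 5 discusses earlier work. Section 6 derives (1) and the consequences for SMD-AMA.

## 2 A brief introduction to optimal allocation

**Assumption 1.** $L$ is twice continuously differentiable on $[-1,1]$, with $L''\ge\kappa>0$.

This covers the squared, logistic and exponential losses.

**Assumption 2.** As $n\to\infty$, we have $T\geq n$, $\alpha_n:=n/T\to\alpha\in[0,1]$, $\Lambda\to\infty$, $\log M=o(n)$, and $\log\log(3T/n)=o(\Lambda)$.

The last condition is automatic when $\alpha>0$. Both assumptions hold throughout. We write
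$$\psi=\sqrt{2\Lambda/n},\qquad \psi'=\sqrt{2\log M/n},$$
and $\|\cdot\|$ for the $L_2$ norm under the law of $X$. If $f^*=f_{\theta^*}$ is a best aggregate, first-order optimality gives
$$R(\theta)-R^*\ge\tfrac\kappa2\|f_\theta-f^*\|^2.\tag{2}$$
In particular, $f^*$ is almost surely unique.

**Definition 1.** A *profile* is a law $\pi$ of a pair $(Z,Y)$ on $[-1,1]\times\{-1,+1\}$. The profile $\pi(P)$ of an instance is the law of $(f^*(X),Y)$. Profiles form a compact space under weak convergence.

Let $L_e$ and $L_o$ be the even and odd parts of $L$, so that $L(yz)=L_e(z)+yL_o(z)$ for $y=\pm1$. For real $y$, put $g(z,y)=L_e'(z)+yL_o'(z)$. Given a profile, define the following functions of $Z$:
$$\eta=\mathbb E[Y\mid Z],\qquad u=\sqrt{1-Z^2}\;g(Z,\eta),\qquad v=\sqrt{(1-Z^2)(1-\eta^2)}\;|L_o'(Z)|.$$
The profile is *calibrated* if $g(Z,\eta)=0$ almost surely.

A function $w(Z)\ge0$ is *admissible* if $\mathbb Ew\le1$ and $\alpha w\le1$. It represents querying with probability $\alpha_n w$. With the convention $0/0=0$, our constant is
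$$V_\alpha(\pi)=\alpha\,\mathbb Eu^2+\min_{w\text{ admissible}}\mathbb E\frac{v^2}{w}.\tag{3}$$
The two terms account for the finite stream and the finite label budget. The minimizer is a capped Neyman allocation.

**Lemma 1.** Let $\lambda=0$ if $\mathbb P(v>0)\le\alpha$. Otherwise let $\lambda>0$ solve $\mathbb E[v/\max(\lambda,\alpha v)]=1$. Put $h=\max(\lambda,\alpha v)$. The minimum in (3) is attained by the bounded function $w^*=v/h$, and equals
$$H:=\mathbb E[vh]=\lambda^2+\alpha^{-1}\mathbb E[h^2-\lambda^2],\tag{4}$$
where the last term is omitted if $\alpha=0$.

*Proof.* The number $\lambda$ exists by the intermediate value theorem, and $w^*$ is admissible. We have $\lambda^2\mathbb Ew^*=\lambda^2$, and $w^*=1/\alpha$ wherever $h>\lambda$. Since $vh=w^*h^2$, this gives (4). It also shows that $\mathbb E[wh^2]\le H$ for every admissible $w$. Finally, $v^2/w\ge2vh-wh^2$, with equality at $w^*$. ∎

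## 3 Algorithm Design

By (2), all good aggregates are close to $f^*$. We can therefore fit a query rule to a crude pilot aggregate $f_0$ and then freeze it.

**Augmented labels.** Suppose that we query $x$ with probability $p=\alpha_nw(f_0(x))$, and let $Q$ be the indicator of a query. Given a guess $\rho(f_0(x))$ for the label, we use the estimator of Robins et al. (1994):
$$\tilde y=\rho+\frac Qp(y-\rho).\tag{5}$$
Given $(x,y)$, it has mean $y$ and variance $(1/p-1)(y-\rho)^2$. So at $z=f_0(x)$, the conditional mean of $\alpha_n(1-z^2)g(z,\tilde y)^2$ is
$$\Phi_{w,\rho}(z,y)=(1-z^2)\Big[\alpha_ng(z,y)^2+\Big(\frac1{w(z)}-\alpha_n\Big)L_o'(z)^2(y-\rho(z))^2\Big].$$

**Design of OA-AMA.** Our algorithm, optimal allocation based active model aggregation, chooses $(w,\rho)$ to make this quantity small. Let $\mathcal W_B$ be the set of pairs of $B$-Lipschitz functions on $[-1,1]$ with $1/B\le w\le\min(B,1/\alpha_n)$ and $|\rho|\le1$. Let $n_0=\lceil\sqrt{n\log M}\rceil$, so that $\log M\ll n_0\ll n$.

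> **Algorithm 1: OA-AMA** (Input: $L$, $T$, $n$, parameter $B\ge4$)
>
> 1. Query the first $n_0$ points. Let $f_0$ be the aggregate that minimizes their empirical risk.
> 2. Query the next $n_0$ points. On them, minimize the average of $\Phi_{w,\rho}(f_0(x),y)$ over $\mathcal W_B$, subject to the average of $w(f_0(x))$ being at most $1-2/B$. Call the minimum $\hat W$.
> 3. Query each of the remaining $N=T-2n_0$ points with probability $\alpha_nw(f_0(x_t))$, and form $\tilde y_t$ by (5). If a query would exceed the budget, stop and return $f_0$.
> 4. Return a minimizer over $\Delta_M$ of $\sum_t[L_e(f_\theta(x_t))+\tilde y_tL_o(f_\theta(x_t))]$, summed over these $N$ points.

For the squared and logistic losses $L_o$ is linear, so Step 4 is a convex program.

The *mirror descent variant* replaces Step 4 by one pass. It starts from uniform weights, updates
$$\theta_{t,j}\propto\theta_{t-1,j}\exp\big(-\beta\alpha_n\,g(f_{\theta_{t-1}}(x_t),\tilde y_t)\,b_j(x_t)\big),\qquad\beta=\frac{\psi'}{\sqrt{\hat W}+1/B},$$
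and returns the average of $\theta_0,\dots,\theta_{N-1}$.

## 4 Excess Risk Analysis

**Theorem 1 (Lower bound).** For every profile $\pi$ and every weak neighbourhood $\mathcal U$ of $\pi$,
$$\inf_{\text{pool based learners}}\ \sup_{P:\,\pi(P)\in\mathcal U}\big(\mathbb ER(\hat\theta)-R^*\big)\ \ge\ \big(\sqrt{V_\alpha(\pi)}-o(1)\big)\,\psi .$$
If $\pi$ is calibrated, this holds even for learners that may return any function $\mathcal X\to[-1,1]$.

**Theorem 2 (Upper bound).** Run OA-AMA with $B=B_n\to\infty$ slowly enough, at a speed that does not depend on the instance. For every sequence of instances whose profiles converge to some $\pi$,
$$\mathbb ER(\hat\theta)-R^*\le\big(\sqrt{V_\alpha(\pi)}+o(1)\big)\,\psi .$$
The mirror descent variant satisfies the same bound with $\psi'$ in place of $\psi$.

In particular, mirror descent attains the optimal constant whenever $\log n=o(\log M)$.

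### 4.1 Proof of Theorem 1

We hide many slightly better models in the dictionary. Their advantage comes partly from the marginal of $X$ and partly from the labels, and is just too small to be detected.

We may assume that $V=V_\alpha(\pi)>0$, and hence that $\mathbb E(1-Z^2)>0$. Fix $\delta\in(0,1)$, $A\ge1$ and $0<\gamma<V^{-1/2}$. Constants $C$ may depend on these numbers and on $L,\pi,\alpha$. We take $n$ large.

**The instances.** Let $k=\lceil A/\psi\rceil$, and choose $k$ disjoint blocks of $G=\lfloor M/k\rfloor$ indices. Since $M/k\sim e^\Lambda\sqrt{2\Lambda}/A$, we have $\log G\sim\Lambda$. The hidden set $J=\{J_1,\dots,J_k\}$ has one independent uniform index from each block.

Put $\chi_1=\mathbf 1\{|Z|\le1-\delta\}$ and $\chi_2=\chi_1\mathbf 1\{|\eta|\le1-\delta\}$. Define two functions of $Z$, both of size $O(\psi)$:
$$a=-\gamma\psi\,\alpha_nu\,\chi_1,\qquad c=-\gamma\psi\,\mathrm{sgn}(L_o'(Z))\,h\,\chi_2 .$$

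A point is $X=(Z,b_1,\dots,b_M)$, and model $j$ reads the coordinate $b_j$. Under $P_J$, the variable $Z$ has its law under $\pi$. Given $Z$, the $b_j$ are independent signs, with mean $Z$ for $j\notin J$ and mean $Z+a\sqrt{1-Z^2}$ for $j\in J$.

Let $\xi_j=(b_j-Z)/\sqrt{1-Z^2}$, with $\xi_j=0$ if $|Z|=1$, and let $S=\sum_{j\in J}\xi_j$. Write $[\cdot]_\tau$ for clipping to $[-\tau,\tau]$, where $\tau=\psi^{1/4}$. The label has conditional mean
$$\mathbb E[Y\mid X]=\eta+\sqrt{1-\eta^2}\,[cS]_\tau.\tag{6}$$
The cutoffs make all these means valid. They also give $|\xi_j|\le C$ wherever $a$ or $c$ is nonzero.

**The advantage of a hidden model.** For $j\notin J$, conditional independence gives $\mathbb E[g(Z,Y)(b_j-Z)]=0$. For $j\in J$,
$$\mathbb E[g(Z,Y)(b_j-Z)\mid Z]=ua+\mathrm{sgn}(L_o'(Z))\,v\,\mathbb E\big[\xi_j[cS]_\tau\mid Z\big].$$
Given $Z$, the variable $S'=S-\xi_j$ is independent of $\xi_j$, and
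$$\mathbb E[(cS')^2\mid Z]\le C\psi^2(k+k^2\psi^2)\le C\psi.$$
So $|cS'|\le\tau/2$ with conditional probability $1-O(\sqrt\psi)$. On this event $[cS]_\tau-[cS']_\tau=c\xi_j$, and off it the difference is still $O(\psi)$. Hence, uniformly in $Z$,
$$\mathbb E\big[\xi_j[cS]_\tau\mid Z\big]=a\,\mathbb E\big[[cS']_\tau\mid Z\big]+c\,\mathbb E[\xi_j^2\mid Z]+o(\psi)=c+o(\psi).$$
Every hidden model therefore has the advantage
$$\Delta:=-\mathbb E[g(Z,Y)(b_j-Z)]=(\gamma V^{(\delta)}+o(1))\psi,\qquad V^{(\delta)}=\alpha\mathbb E[u^2\chi_1]+\mathbb E[vh\chi_2].$$
Both $u$ and $v$ vanish where $|Z|=1$, and $v$ vanishes where $|\eta|=1$. Thus $V^{(\delta)}\uparrow V$ as $\delta\downarrow0$.

**The risk.** Let $R_0=\mathbb EL(YZ)$, which does not depend on $J$, and let $\theta(J)=\sum_{j\in J}\theta_j$. Expanding the loss around $Z$ gives
$$R(\theta)\ge R_0-\Delta\,\theta(J)+\tfrac\kappa2\|f_\theta-Z\|^2\ge R_0-\Delta\,\theta(J)+\kappa'|\theta|_2^2,\tag{7}$$
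where $\kappa'=\kappa\,\mathbb E(1-Z^2)/4$. The second step uses $\|f_\theta-Z\|^2\ge\mathbb E\,\mathrm{Var}(f_\theta\mid Z)$. With $C_L=\max L''/2$, the uniform mixture over $J$ gives
$$R^*\le R_0-\Delta+C_L(1/k+\sup a^2)\le R_0-\Delta+C_L\psi/A+o(\psi).\tag{8}$$
Together, (7) and (8) show that $\|f^*-Z\|\to0$. By (6), the law of $(Z,Y)$ is within $\tau$ of $\pi$ in total variation. So $\pi(P_J)\in\mathcal U$ for every $J$ once $n$ is large.

**The learner.** The key step is the next lemma, which is proved in Appendix A.

**Lemma 2.** Uniformly over blocks $i$, pool based query strategies and estimators $\hat J_i$, we have $\mathbb P(\hat J_i=J_i)=o(1)$.

The learner might still identify a few of the $k$ hidden models. The curvature term in (7) keeps it from exploiting them. Let $q_j$ be the posterior probability that $j\in J$. Within a block, $\sum_jq_j^2\le\max_jq_j$, and $\mathbb E\max_jq_j$ is the success probability of the posterior mode. Lemma 2 thus gives $\mathbb E|q|_2^2=o(k)$. By (7),
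$$\mathbb ER(\hat\theta)\ge R_0-\mathbb E\big[\Delta\langle\hat\theta,q\rangle-\kappa'|\hat\theta|_2^2\big]\ge R_0-\frac{\Delta^2\,\mathbb E|q|_2^2}{4\kappa'}=R_0-o(\psi).\tag{9}$$
By (8) and (9), the excess risk averaged over $J$ is at least $(\gamma V^{(\delta)}-C_L/A-o(1))\psi$. Let $n\to\infty$, and then let $A\to\infty$, $\delta\downarrow0$ and $\gamma\uparrow V^{-1/2}$. This proves the first claim.

**Arbitrary predictors.** Suppose that $\pi$ is calibrated. Then $a=0$, so the law of $X$ does not depend on $J$. Moreover,
$$g_J(X):=\mathbb E[g(Z,Y)\mid X]=L_o'(Z)\sqrt{1-\eta^2}\,[cS]_\tau.$$
Let $\bar g$ be the posterior mean of $g_J$. The posterior risk of any function $f$ is at least
$$R_0+\mathbb E_X[\bar g\,(f-Z)]+\tfrac\kappa2\|f-Z\|^2\ge R_0-\|\bar g\|^2/(2\kappa).$$
Clipping costs $\|cS-[cS]_\tau\|^2\le\mathbb E(cS)^4/\tau^2\le C\psi^{3/2}$. Also $\|c\sum_jq_j\xi_j\|^2\le C\psi^2|q|_2^2$, by orthogonality. Hence $\mathbb E\|\bar g\|^2=o(\psi)$, and the conclusion of (9) holds again. ∎

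### 4.2 Proof of Theorem 2

Write $\hat{\mathbb E}$ for an average over $N$ i.i.d. observations. Suppose that each observation consists of a point $X$ and a random $D$-Lipschitz function $\phi$ on $[-1,1]$. Symmetrization, the contraction inequality (Ledoux and Talagrand, 1991) and the sub-Gaussian maximal inequality give the standard bound
$$\mathbb E\sup_\theta(\mathbb E-\hat{\mathbb E})\phi(f_\theta(X))\le2\sqrt{2\,\mathbb E[D^2]\log M/N}.\tag{10}$$
The sharp constant comes from the next lemma, which is proved in Appendix B.

**Lemma 3.** Take $N$ i.i.d. copies of $(X,\tilde Y)$, where $N\alpha_n\sim n$ and $\mathbb E[\tilde Y\mid X]=\mathbb E[Y\mid X]$. Suppose that $D=1+|\tilde Y|$ satisfies $\alpha_nD\le C_0$ and $\alpha_n\mathbb E[D^2\mid X]\le C_0$. Put
$$W(f)=\alpha_n\mathbb E\big[(1-f(X)^2)\,g(f(X),\tilde Y)^2\big].$$
Then $W$ is bounded and Lipschitz for $\|\cdot\|$, with constants depending only on $C_0$ and $L$. Uniformly over such laws:

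(a) Step 4 has excess risk at most $(\sqrt{W(f^*)}+o(1))\psi$.

(b) Mirror descent with $\beta=\psi'/r$ has excess risk at most $\big(\frac r2+\frac{W(f^*)}{2r}+o(1)\big)\psi'$, uniformly for $r$ in compact subsets of $(0,\infty)$.

**Fixed $B$.** Constants may depend on $B$ and $L$, and all $o(1)$ terms are uniform in the instance. By (10) and (2), $\mathbb E\|f_0-f^*\|=o(1)$.

For $(w,\rho)\in\mathcal W_B$, the functions $w$ and $\Phi_{w,\rho}(\cdot,y)$ are uniformly bounded and uniformly Lipschitz. They therefore have finite sup-norm nets whose sizes do not depend on $n$. Let $\mathcal D$ be the largest deviation, over $\mathcal W_B$, of either average in Step 2 from its expectation given $f_0$. Hoeffding's inequality gives $\mathbb P(\mathcal D>\epsilon)\le C_\epsilon e^{-n_0/C_\epsilon}$ for every $\epsilon>0$.

If $\mathcal D\le1/B$, the number of queries requested in Step 3 is conditionally binomial with mean at most $(1-1/B)n$. It exceeds $n-2n_0$ with probability at most $e^{-n/C}$. Since $n_0\ge\sqrt n$, the algorithm stops early with probability $o(\psi)$. The loss is bounded, so we may analyse the algorithm without the stopping rule.

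Define
$$V_n^B(\pi)=\min\{\mathbb E_\pi\Phi_{w,\rho}:(w,\rho)\in\mathcal W_B,\ \mathbb E_\pi w\le1-3/B\}.$$
The minimizer for $\pi(P)$ is feasible in Step 2 whenever $\mathcal D+B\|f_0-f^*\|\le1/B$, which has probability $1-o(1)$. Hence $\mathbb E\hat W\le V_n^B(\pi(P))+o(1)$.

Now condition on Steps 1 and 2. The labels (5) satisfy the hypotheses of Lemma 3, and $W(f_0)=\mathbb E\Phi_{w,\rho}(f_0(X),Y)$. Thus $W(f^*)\le\hat W+\mathcal D+C\|f_0-f^*\|$. Lemma 3(a) and Jensen's inequality give
$$\mathbb ER(\hat\theta)-R^*\le\Big(\sqrt{V_n^B(\pi(P))}+1/B+o(1)\Big)\psi.\tag{11}$$
Lemma 3(b), with $r=\sqrt{\hat W}+1/B$, gives (11) with $\psi'$ for the mirror descent variant. Since the $o(1)$ is uniform in $P$, (11) remains true if $B=B_n\to\infty$ slowly enough.

**The limit.** Let $\pi_n\to\pi$ and fix $\epsilon\in(0,1/2)$. The bounded function $w_1=(1-2\epsilon)w^*+\epsilon$ satisfies $w_1\ge\epsilon$, $\mathbb Ew_1\le1-\epsilon$ and $\alpha w_1\le1-\epsilon$. Moreover,
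$$\lim_n\mathbb E_\pi\Phi_{w_1,\eta}=\alpha\mathbb Eu^2+\mathbb E[v^2/w_1]\le V_\alpha(\pi)/(1-2\epsilon).$$
Approximate $w_1$ and $\eta$ in $L_1(\pi)$ by Lipschitz functions $w$ and $\rho$ that obey the same pointwise bounds. Do this closely enough that $\mathbb E_\pi w\le1-\epsilon/2$ and the limit above grows by at most $\epsilon$.

By weak convergence, $(w,\rho)$ is eventually feasible for $V_n^{B_n}(\pi_n)$, and
$$\limsup_n V_n^{B_n}(\pi_n)\le V_\alpha(\pi)/(1-2\epsilon)+\epsilon.$$
Letting $\epsilon\downarrow0$ completes the proof. ∎

## 5 Related Work

The problem and the query rule $4p^+(1-p^+)$ are taken from Ganti (2015). For passive convex aggregation with $M>\sqrt T$, Tsybakov (2003) found the order $\sqrt{\log(eM/\sqrt T)/T}$. Lecué (2013) and Bellec (2019) showed that empirical risk minimization attains it up to constant factors. Lemma 3(a) follows their use of Maurey's sampling argument. We keep the constant by using the fact that a sampled average of binary models has a law that depends only on $f_\theta(x)$. The split of the loss into even and odd parts appears in Patrini et al. (2016).

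Placing many spikes just below the detection threshold goes back to the sharp Gaussian sequence bounds of Donoho and Johnstone (1994). Strong converses from moments of the likelihood ratio go back to Arimoto (1973), and were applied to minimax problems by Venkataramanan and Johnson (2018). Our construction adds the balanced perturbation of the marginal and the labels, and an argument that adaptive queries do not improve the constant.

Cesa-Bianchi et al. (2005) determined the order of the regret in label efficient prediction. Hanneke (2025) determined the order of the leading term in agnostic active classification, and Hanneke and Yang (2019) studied surrogate losses. These results do not give leading constants. Castro et al. (2023) showed that querying with probability about $4p(1-p)$ preserves the worst-case 0-1 regret bound of exponential weights. They compete with the best single expert, whereas we compete with the convex hull.

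Allocation proportional to a standard deviation is due to Neyman (1934). In fixed dimension it has been used for active regression (Sabato and Munos, 2014) and, with the estimator (5), for active inference (Zrnic and Candès, 2024). Our algorithm follows this design. Fixed-dimensional efficiency theory does not apply when $M\gg\sqrt n$. Cui and Lu (2026) derive sharp high-dimensional asymptotics for a particular two-stage active procedure, while Theorem 1 covers all learners.

## 6 Results for the Squared Loss

For $L(z)=(1-z)^2$ we have $g(z,y)=2(z-y)$ and $L_o'=-2$.

### 6.1 Comparison with Passive Learning

**Corollary 1.** The minimax excess risk over all instances is asymptotic to (1), for both stream based and pool based learners.

*Proof.* By Theorems 1 and 2 and compactness of the space of profiles, the minimax excess risk is asymptotic to $\psi\sqrt{\bar V_\alpha}$, where $\bar V_\alpha=\sup_\pi V_\alpha(\pi)$. The choice $w\equiv1$ is always admissible, and it is optimal when $Z$ is constant. Hence
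$$\bar V_\alpha=4\max_{z,\eta\in[-1,1]}(1-z^2)\big[\alpha(z-\eta)^2+1-\eta^2\big].$$
This gives $\bar V_0=4$. For $\alpha>0$, put $p=\min(\alpha,2/3)$. By Cauchy–Schwarz, $(z-\eta)^2\le z^2/(1-p)+\eta^2/p$. Therefore
$$\frac{\bar V_\alpha}{4\alpha}\le\max_z\,(1-z^2)\Big(\frac{z^2}{1-p}+\frac1p\Big)=\begin{cases}1/p,&p\le1/2,\\ 1/(4p^2(1-p)),&p\ge1/2.\end{cases}$$
Equality holds at the following points.

| Range | $z$ | $\eta$ | $\bar V_\alpha$ |
|---|---|---|---|
| $\alpha\le1/2$ | $0$ | $0$ | $4$ |
| $1/2\le\alpha\le2/3$ | $\sqrt{1-1/(2\alpha)}$ | $-\alpha z/(1-\alpha)$ | $1/(\alpha(1-\alpha))$ |
| $\alpha\ge2/3$ | $1/2$ | $-1$ | $27\alpha/4$ |

In the middle row, $|\eta|\le1$ because $\alpha\le2/3$. ∎

Passive learning is the case $n=T$. The ratio $\bar V_\alpha/\alpha$ decreases strictly up to $\alpha=2/3$ and is constant afterwards. So two thirds of the labels are necessary and sufficient to match the passive worst-case guarantee on the same stream. With a longer stream, the required fraction of the passive learner's labels falls to $16/27$, and no further.

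The hardest profiles for $\alpha>1/2$ have $R^*>1$. Among instances with $R^*\le1$, the minimax excess risk is asymptotic to $\sqrt{8\Lambda/n}$ for every $\alpha$. Indeed, such profiles have $V_\alpha\le\mathbb E[u^2+v^2]\le4\mathbb E(Z-Y)^2\le4$. Conversely, by (8), the hard instances for $Z=\eta=0$ have $R^*<1$ when $A$ is large.

### 6.2 The Query Rule of SMD-AMA

The optimal query probability is proportional to $\sqrt{(1-z^2)(1-\eta(z)^2)}$, capped at one. This is the geometric mean of the disagreement among the models and the variance of the label.

For a calibrated profile $\eta(z)=z$, and the expression becomes $1-z^2=4p^+(1-p^+)$, where $p^+=(1+z)/2$. Let $\nu=\mathbb E(1-Z^2)>0$ be the optimal risk of this profile. For $\alpha\le\nu$ we get $w^*=(1-z^2)/\nu$, and the local minimax excess risk is
$$(1+o(1))\,\nu\sqrt{8\Lambda/n}.$$
Predictors outside the convex hull cannot improve on this. At $\alpha=\nu$, the optimal query probability is exactly that of SMD-AMA without its floor $t^{-\mu}$.

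### 6.3 Effect of Parameter $\mu$

Let $n=\lceil T^{1-\mu}\rceil$ with $0<\mu<1$. Suppose that $M\ge n^{1/2+\epsilon}$ for a fixed $\epsilon>0$, and that $\log M=o(n)$. By Corollary 1, no learner with $n$ queries improves on the order $\sqrt{\log M/T^{1-\mu}}$.

This order is also tight for SMD-AMA itself, even without noise. That algorithm uses exponential weights on cumulative importance weighted gradients, at temperature $\beta_t=\beta_0(t+1)^{(1+\mu)/2}$ with $\beta_0\asymp(\log M)^{-1/2}$. Take $Y\equiv b_1\equiv1$, and let all the other models err exactly on one common set of probability
$$s=\beta_0\log(M-1)\,T^{-(1-\mu)/2}/16.$$
The cumulative gradient of each other model exceeds that of $b_1$ by the same nonnegative amount. For $t\le T$, its mean is at most $8st\le\frac12\beta_t\log(M-1)$. By Markov's inequality, $\theta_{t,1}\le1/2$ with probability at least $1/2$. The averaged iterate thus has $\mathbb E(1-\hat\theta_1)\ge1/4$, and its excess risk is
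$$4s\,\mathbb E(1-\hat\theta_1)^2\ge s/4\asymp\sqrt{\log M/T^{1-\mu}}.$$

## 7 Conclusions and Discussions

When $M\gg\sqrt n$, the leading term of the local minimax excess risk is determined by the loss, the labeled fraction and the profile. Access to the whole pool does not improve it, and neither does changing the query rule after a short pilot phase. Two questions remain.

**Few models and finite samples.** Our results are asymptotic and do not cover $M=O(\sqrt n)$. Explicit error terms would show how well (3) predicts performance at realistic sample sizes.

**One pass with polynomially many models.** When $M$ is polynomial in $n$, we obtain the sharp constant only by solving Step 4. We do not know whether a one-pass method that stores $O(M)$ numbers can attain it.

## Appendix A: Proof of Lemma 2

Fix $\zeta\in(0,1)$ with $\gamma^2(V+2\zeta)<1/(1+\zeta)$. Condition on the hidden indices outside block $i$ and on the learner's random seed. We may assume that the learner queries exactly $n$ distinct points $t_1,\dots,t_n$.

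Below, $j$ ranges over block $i$. Let $\mathbb P_j$ be the law of the experiment when $J_i=j$. Let $\mathbb P_0$ be its law when $J_i$ is deleted from $J$. A subscript $t$ denotes evaluation at the $t$-th point of the pool.

**No query set favours many indices.** Call $j$ *heavy* for a set $I$ of $n$ pool points if
$$\sum_{t\in I}c_t^2\xi_{tj}^2>\Sigma^*:=\gamma^2\psi^2n(H+2\zeta)=2\Lambda\gamma^2(H+2\zeta).$$
By (4) and the law of large numbers, with probability $1-o(1)$ every such $I$ satisfies
$$\sum_{t\in I}h_t^2\le n\lambda^2+\sum_{t\le T}(h_t^2-\lambda^2)\le n(H+\zeta).$$
If $\alpha=0$, this holds surely because $h\equiv\lambda$.

Condition on values $Z_1,\dots,Z_T$ with this property. For indices $j$ that are not hidden, the variables $c_t^2\xi_{tj}^2/(\gamma\psi)^2$ are independent over $(t,j)$, lie in $[0,C]$, and have means at most $h_t^2$. By Hoeffding's inequality, each such $j$ is heavy for a given $I$ with probability at most $e^{-n/C_1}$, independently over $j$.

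Put $K=\lceil4C_1\log(eT/n)\rceil$. Since $\log G=o(n)$, the probability that some $I$ has $K$ heavy indices that are not hidden is at most
$$\binom TnG^Ke^{-nK/C_1}\le e^{-n}.$$
Let $\Omega$ be the event that every $I$ has at most $K$ heavy indices in the block. It depends only on the pool, and $\mathbb P_j(\Omega)=1-o(1)$ uniformly in $j$. Assumption 2 gives $\log(K+1)=o(\Lambda)$.

**Stopping before an index becomes heavy.** Let $\mathcal F_l$ be generated by the pool and the first $l$ labels. The sum
$$\Sigma_j(l)=\sum_{s\le l}c_{t_s}^2\xi_{t_sj}^2$$
is $\mathcal F_{l-1}$-measurable. Hence $\sigma_j=\max\{0\le l\le n:\Sigma_j(l)\le\Sigma^*\}$ is a stopping time, and
$$E_j=\Omega\cap\big(\{\sigma_j<n\}\cup\{\hat J_i=j\}\big)$$
belongs to $\mathcal F_{\sigma_j}$. If $\sigma_j<n$, then $j$ is heavy for the queried set. So at most $K+1$ of the events $E_j$ occur together.

**The likelihood ratio.** Let $\Gamma_j(l)=d\mathbb P_j/d\mathbb P_0$ on $\mathcal F_l$. It is a product of factors $1+U$, each with $|U|\le C\psi$ and with $U$ of conditional mean zero under $\mathbb P_0$.

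- Pool point $t$ contributes $U=a_t\xi_{tj}$, whose second moment is $\mathbb Ea^2$.
- A queried label, with conditional means $m_0$ and $m_j$ under the two laws, contributes $U=Y(m_j-m_0)/(1+Ym_0)$. We set $U=0$ if $c_t=0$.

In the second case, (6) gives $|m_j-m_0|\le\sqrt{1-\eta_t^2}\,|c_t\xi_{tj}|$ and $|m_0-\eta_t|\le\tau$. Since $|\eta_t|\le1-\delta$ when $c_t\ne0$, the conditional second moment of $U$ is
$$\frac{(m_j-m_0)^2}{1-m_0^2}\le(1+C\tau)\,c_t^2\xi_{tj}^2.$$

Taylor's theorem gives
$$(1+U)^{1+\zeta}\le1+(1+\zeta)U+\tfrac12\zeta(1+\zeta)(1+C\psi)U^2.$$
So there is a deterministic $\zeta_n\to\frac12\zeta(1+\zeta)$ for which $\Gamma_j(l)^{1+\zeta}e^{-\zeta_n\Sigma_j(l)}$ is a $\mathbb P_0$-supermartingale with initial mean at most $e^{\zeta_nT\mathbb Ea^2}$. We have $T\mathbb Ea^2\le2\Lambda\gamma^2\alpha_n\mathbb Eu^2$ and $\Sigma_j(\sigma_j)\le\Sigma^*$. Optional stopping yields
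$$\mathbb E_0\Gamma_j(\sigma_j)^{1+\zeta}\le\exp\big\{\zeta(1+\zeta)\Lambda\,[\gamma^2(V+2\zeta)+o(1)]\big\}.$$

Finally, apply Hölder's inequality with respect to $\mathbb P_0$ and a uniform index $j$:
$$
\begin{aligned}
\frac1G\sum_j\mathbb P_j(E_j)
&=\frac1G\sum_j\mathbb E_0\big[\Gamma_j(\sigma_j)\mathbf 1_{E_j}\big]\\
&\le\Big(\max_j\mathbb E_0\Gamma_j(\sigma_j)^{1+\zeta}\Big)^{\frac1{1+\zeta}}\Big(\frac{K+1}G\Big)^{\frac\zeta{1+\zeta}}\\
&\le\exp\Big\{\zeta\Lambda\Big[\gamma^2(V+2\zeta)-\frac1{1+\zeta}+o(1)\Big]\Big\}.
\end{aligned}
$$
This tends to zero by the choice of $\zeta$. Since $\mathbb P_j(\hat J_i=j)\le\mathbb P_j(E_j)+\mathbb P_j(\Omega^c)$, the lemma follows. ∎

## Appendix B: Proof of Lemma 3

Here $C$ depends only on $C_0$ and $L$. Put $\ell(z)=L_e(z)+\tilde YL_o(z)$, and write $\ell(f)$ for $\ell(f(X))$. Then $\mathbb E\ell(f_\theta)=R(\theta)$, and $|\ell'|,|\ell''|\le CD$. The map $z\mapsto(1-z^2)\ell'(z)^2$ is bounded by $CD^2$ and is $CD^2$-Lipschitz. This gives the claims about $W$.

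**Part (a).** Let $\mathcal E=\mathbb ER(\hat\theta)-R^*$, and put
$$\mathbb G(f)=(\mathbb E-\hat{\mathbb E})[\ell(f)-\ell(f^*)].$$
Empirical optimality gives $R(\hat\theta)-R^*\le\mathbb G(f_{\hat\theta})$. By (10), $\mathcal E\le C\psi'=o(1)$. By (2), it follows that
$$\mathbb EW(f_{\hat\theta})=W(f^*)+o(1).\tag{12}$$

*Sampling.* Fix $\omega\in(0,1)$ and let $k=\lceil\omega/\psi\rceil$. Let $F$ be the average of $k$ models drawn independently from $\theta$, and write $\mathbb E_F$ for expectation over this draw. For each $x$, the value $F(x)$ is an average of $k$ i.i.d. signs with mean $f_\theta(x)$. Hence $\mathbb E_F\ell(F)=\ell_k(f_\theta)$, where $\ell_k$ is the Bernstein polynomial of $\ell$ on $[-1,1]$.

Let $U$ be $1/k$ times a sum of $k-1$ i.i.d. signs with mean $z$. Then
$$\ell_k'(z)=\tfrac k2\,\mathbb E_U[\ell(U+1/k)-\ell(U-1/k)].$$
Since $\mathbb E|U-z|\le2/\sqrt k$, we get $|\ell_k'-\ell'|\le CD/\sqrt k$. Applying (10) to $\ell-\ell_k$ gives
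$$\mathbb E\sup_\theta\big[\mathbb G(f_\theta)-\mathbb E_F\mathbb G(F)\big]\le C\sqrt{\frac{\log M}{kn}}=o(\psi).\tag{13}$$
The last step uses $\log M=\Lambda+\frac12\log n$, $k\to\infty$ and $k\Lambda\ge\omega\sqrt{n\Lambda/2}$.

*A maximal inequality.* The set $\mathcal A$ of possible averages $F$ satisfies
$$\log|\mathcal A|\le\log\binom{M+k-1}k\le k\log\frac{e(M+k)}k\sim k\Lambda.$$
Put $\sigma^2(F)=\alpha_n\mathbb E[(\ell(F)-\ell(f^*))^2]$. We have $\alpha_n|\ell(F)-\ell(f^*)|\le C$ and $e^{-x}\le1-x+\frac12x^2e^{|x|}$. So for each fixed $F$ and $s>0$,
$$\mathbb E\exp\Big\{sN\alpha_n\big[\mathbb G(F)-\tfrac s2e^{Cs}\sigma^2(F)\big]\Big\}\le1.$$
Summing over $F$ and applying Jensen's inequality gives
$$\mathbb E\max_{F\in\mathcal A}\big[\mathbb G(F)-\tfrac s2e^{Cs}\sigma^2(F)\big]\le\frac{\log|\mathcal A|}{sN\alpha_n}\le(1+o(1))\frac{\omega\psi}{2s}.\tag{14}$$

*The variance.* Expand
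$$\ell(F)-\ell(f^*)=\ell'(f_\theta)(F-f_\theta)+O\big(D(F-f_\theta)^2\big)+O\big(D|f_\theta-f^*|\big).$$
Pointwise, $\mathbb E_F(F-f_\theta)^2=(1-f_\theta^2)/k$ and $\mathbb E_F(F-f_\theta)^4\le C/k^2$. Minkowski's inequality gives
$$\sqrt{\mathbb E_F\sigma^2(F)}\le\sqrt{W(f_\theta)/k}+C/k+C\|f_\theta-f^*\|.$$
Squaring, and using (2) and $1/k\le\psi/\omega$, we obtain
$$\mathbb E_F\sigma^2(F)\le(1+\sqrt\omega)\frac\psi\omega W(f_\theta)+\frac C{\sqrt\omega}\big(k^{-2}+R(\theta)-R^*\big).\tag{15}$$

*Conclusion.* Fix $\epsilon\in(0,1)$. Put $r=\sqrt{W(f^*)}+\epsilon$, which lies in $[\epsilon,C]$, and take $s=\omega/r$. Combining (12)–(15) at $\theta=\hat\theta$ yields
$$\mathcal E\le\frac{r\psi}2+e^{C\omega/\epsilon}\Big[(1+\sqrt\omega)\frac{r\psi}2+\frac{C\sqrt\omega}\epsilon\,\mathcal E\Big]+o(\psi).$$
For small $\omega$, the multiple of $\mathcal E$ on the right can be moved to the left. Letting $n\to\infty$, then $\omega\downarrow0$, and then $\epsilon\downarrow0$ proves (a). Every estimate was uniform in the law.

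**Part (b).** Let $d_{t,j}=\alpha_n\,g(f_{\theta_{t-1}}(x_t),\tilde y_t)\,b_j(x_t)$, so that $|d_{t,j}|\le C$. Then
$$\log\sum_j\theta_{t-1,j}e^{-\beta d_{t,j}}\le-\beta\langle\theta_{t-1},d_t\rangle+\tfrac{\beta^2}2e^{C\beta}\,\mathrm{Var}_{j\sim\theta_{t-1}}(d_{t,j}).$$
Summed over $t$, the left side telescopes and is at least $-\log M-\beta\sum_t\langle\theta^*,d_t\rangle$. Because the models are binary, the variance has conditional mean $\alpha_nW(f_{\theta_{t-1}})$. Taking expectations and using convexity of $R$ gives
$$\frac1N\sum_t\mathbb E[R(\theta_{t-1})-R^*]\le\frac{\log M}{\beta N\alpha_n}+\frac\beta2e^{C\beta}\,\frac1N\sum_t\mathbb EW(f_{\theta_{t-1}}).$$
The right side is $o(1)$ because $W$ is bounded. By (2), the last average is therefore $W(f^*)+o(1)$. Substituting $\beta=\psi'/r$ and applying Jensen's inequality to the averaged iterate proves (b). ∎

## References

- S. Arimoto (1973). On the converse to the coding theorem for discrete memoryless channels. *IEEE Trans. Inform. Theory*.
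- P. C. Bellec (2019). Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. *Bernoulli*. arXiv:1705.10696.
- R. M. Castro, F. Hellström and T. van Erven (2023). Adaptive selective sampling for online prediction with experts. *NeurIPS*. arXiv:2302.08397.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz (2005). Minimizing regret with label efficient prediction. *IEEE Trans. Inform. Theory*.
- H. Cui and Y. M. Lu (2026). Asymptotic theory of iterated empirical risk minimization, with applications to active learning. arXiv:2601.23031.
- D. L. Donoho and I. M. Johnstone (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields*.
- R. Ganti (2015). Active model aggregation via stochastic mirror descent. arXiv:1503.08363.
- S. Hanneke (2025). Agnostic active learning is always better than passive learning. *NeurIPS*.
- S. Hanneke and L. Yang (2019). Surrogate losses in passive and active learning. *Electron. J. Stat.* arXiv:1207.3772.
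- A. Juditsky, A. Nazin, A. Tsybakov and N. Vayatis (2005). Recursive aggregation of estimators by the mirror descent algorithm with averaging. *Probl. Inf. Transm.*
- G. Lecué (2013). Empirical risk minimization is optimal for the convex aggregation problem. *Bernoulli*. arXiv:1312.4349.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. Neyman (1934). On the two different aspects of the representative method. *J. Roy. Statist. Soc.*
- G. Patrini, F. Nielsen, R. Nock and M. Carioni (2016). Loss factorization, weakly supervised learning and label noise robustness. *ICML*.
- J. M. Robins, A. Rotnitzky and L. P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.*
- S. Sabato and R. Munos (2014). Active regression by stratification. *NeurIPS*. arXiv:1410.5920.
- A. B. Tsybakov (2003). Optimal rates of aggregation. *COLT*.
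- R. Venkataramanan and O. Johnson (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electron. J. Stat.*
- T. Zrnic and E. J. Candès (2024). Active statistical inference. *ICML*.
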